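\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\mendth}{\hfill\ensuremath{\vartriangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Global integral population control of a quadratic dimerization process:\\ the exact uniform gain range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral control of the mean dimer count in a stochastic dimerization network is studied on the full chemical master equation, with the exact mean measured in continuous time. Let $\gamma_1,\gamma_2>0$ be the degradation rates and let $\bar k=2\gamma_2(\sqrt{\gamma_1}+\sqrt{\gamma_1+\gamma_2})^2$. For gains below $\bar k$, Briat and Khammash proved local stability of the first-moment equations, with the monomer variance treated as an external input. We prove that for every gain in $(0,\bar k]$, every positive binding rate and every positive reference, the exact closed loop is globally asymptotically stable. The distribution and the integrator converge exponentially from every initial distribution with finite means and every integrator state. The range is optimal: each larger gain makes the equilibrium unstable for some binding rate and reference. The proof rests on a dissipation inequality between the dimerization flux and the monomer mean, derived from the motion of the zeros of the generating function. The equilibrium variance is also shown to grow like the square root of the reference.
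\end{abstract}

\section{Introduction}

Molecules present in small numbers react at random times, so genetically identical cells can have very different contents. A controller placed outside the cells can nevertheless regulate a population average, by measuring it and applying the same input to every cell. This has been done with light-driven gene expression in yeast \cite{Milias}. When the propensities are affine, the means obey finitely many linear equations, and both local and global guarantees are available for proportional-integral control \cite{BK12,BK21}.

With a bimolecular reaction, each moment depends on higher ones. Briat and Khammash \cite{BK13} studied a basic example, a protein that dimerizes. They kept the equations for the two means and regarded the monomer variance as an input. Linearization then gave a bound $\bar k$ on the integral gain that depends on neither the reference nor the binding rate. The longer paper \cite{BK21} follows the same approach for this network, and its conclusions are also local; see \cite{BK23} for a survey. To our knowledge, these are the strongest results on this loop. They leave open whether the true loop is stable in that range, even locally, because the variance responds dynamically to the control. They also leave open what happens far from equilibrium.

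Other results on integral control do not settle these questions. Low-gain theorems such as those of \cite{SP} concern sufficiently small gains, with a threshold that depends on the plant. The antithetic controller of \cite{BGK} acts inside each cell and leads to a different closed loop. The recent global theorem of \cite{Jongeneel} for that controller concerns a deterministic first-order linear plant.

In this paper the state of the plant is its whole probability distribution. We show that the loop is globally asymptotically stable for all binding rates and references if and only if the gain is at most $\bar k$. Initial distributions need only have finite means. Switching off of the input and windup of the integrator are included, and the continuity assumption made in \cite{BK13} is proved.

The main ingredient is an inequality for the open-loop process. Let $x_1$ be the monomer mean and $F$ the mean rate at which dimerization consumes monomers. For a process that starts without monomers, we prove that $\int_0^TF\dot x_1\dd t\ge0$ under every continuous nonnegative input. In a deterministic model this is immediate, since $F$ is a function of $x_1$. In the stochastic model $F$ depends on the entire past. Inequalities of this type define the counterclockwise systems of Angeli \cite{Angeli} and are closely related to negative imaginary systems \cite{LP}. Ours takes the place of the integral of the nonlinearity in a Lur'e--Popov function \cite{Khalil}.

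Several known ideas enter its proof. Liggett and Vandenberg-Rodes \cite{LV} showed that birth-death chains with constant birth rate and quadratic death rates preserve real-rootedness of the generating function. We need an analogue for pair annihilation, together with a comparison between zeros. We then use a time-varying form of Kaluza's sign theorem \cite{Kaluza}; related sign conditions for non-Toeplitz kernels appear in \cite{FL}. The last step is a truncation in the spirit of Crandall and Tartar \cite{CT}.

\textit{Outline:} Section~\ref{sec:prob} defines the closed loop. Section~\ref{sec:results} states the results, and Section~\ref{sec:ex} applies them to the example of \cite{BK13}. The proofs are in the appendix.

\section{Problem statement}\label{sec:prob}

\subsection{General framework}

A reaction network with two species is a continuous-time Markov chain $X=(X_1,X_2)$ on $\mathbb Z_{\ge0}^2$. Its distribution $P_t$ solves the chemical master equation. We work in the set $\mathcal M$ of distributions with finite means, with the Wasserstein distance
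\[
W(P,P')=\inf\big\{\E\big[|X_1-X_1'|+|X_2-X_2'|\big]:\ X\sim P,\ X'\sim P'\big\}.
\]
This metric space is complete. Convergence in it is equivalent to weak convergence together with convergence of the means.

We write $x_i=\E[X_i]$ and let $v$ be the variance of $X_1$. The factorial moments of $X_1$ are $f_j=\E[X_1(X_1-1)\cdots(X_1-j+1)]$, with $f_0=1$. A hat denotes a Laplace transform, $y^+=\max\{0,y\}$, and $C$ is a positive constant whose value may change from line to line.

\subsection{The controlled dimerization process}

The network of \cite{BK13} is
\begin{equation}\label{eq:net}
\emptyset\xrightarrow{\,u\,}S_1,\qquad S_1+S_1\xrightarrow{\,b\,}S_2,\qquad S_1\xrightarrow{\,\gamma_1\,}\emptyset,\qquad S_2\xrightarrow{\,\gamma_2\,}\emptyset,
\end{equation}
with propensities $u(t)$, $\frac b2X_1(X_1-1)$, $\gamma_1X_1$ and $\gamma_2X_2$. Throughout, $b,\gamma_1,\gamma_2>0$. For a locally bounded input $u\ge0$ the chain does not explode, since all reactions other than production reduce the number of molecules. With the \emph{dimerization flux} $F=bf_2$, the means satisfy
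\begin{equation}\label{eq:means}
\dot x_1=u-\gamma_1x_1-F,\qquad \dot x_2=\tfrac12F-\gamma_2x_2 .
\end{equation}
For a reference $\mu>0$ and a gain $k_c>0$, the controller of \cite{BK13} is
\begin{equation}\label{eq:ctrl}
\dot I=\mu-x_2,\qquad u=k_cI^+ .
\end{equation}
The \emph{closed loop} is the master equation of \eqref{eq:net} coupled with \eqref{eq:ctrl}. Its state is $(P_t,I(t))\in\mathcal M\times\mathbb R$.

\begin{problem}\label{pb}
Given $\gamma_1$ and $\gamma_2$, find all gains $k_c$ for which the closed loop has a globally asymptotically stable equilibrium for every $b>0$ and every $\mu>0$.
\end{problem}

\subsection{Main difficulties}

Three obstacles have to be overcome.
\begin{enumerate}
\item[a)] The flux $F=b(x_1^2-x_1+v)$ is not determined by the means. When all moments are finite, it belongs to the infinite hierarchy
\begin{equation}\label{eq:hier}
\tfrac1j\dot f_j=uf_{j-1}-\big(\gamma_1+\tfrac b2(j-1)\big)f_j-bf_{j+1},\qquad j\ge1 .
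\end{equation}
Thus $v$ lies on a feedback path, and stability with $v$ frozen does not imply stability of the loop.
\item[b)] The gains of interest are not small, so the plant and the controller have no separation of time scales.
\item[c)] When $I<0$ the input vanishes while the integrator keeps running. A global proof must cover these periods.
\end{enumerate}

\section{Main results}\label{sec:results}

\subsection{Preliminaries}

We first record that the plant forgets its initial distribution at a rate that does not depend on the input.

\begin{proposition}\label{prop:contr}
Let $\eta_0=\min\{\gamma_1/2,\gamma_2\}$. There is a constant $C$ such that any two solutions with continuous inputs $u,u'\ge0$ and initial distributions in $\mathcal M$ satisfy
\begin{equation}\label{eq:contr}
W(P_t,P_t')\le Ce^{-\eta_0t}W(P_0,P_0')+C\int_0^te^{-\eta_0(t-s)}|u(s)-u'(s)|\dd s .
\end{equation}
Each constant input $u\ge0$ has a unique stationary distribution $\pi_u\in\mathcal M$, which has moments of all orders and is Lipschitz in $u$. The closed loop has a unique solution on $[0,\infty)$ from every point of $\mathcal M\times\mathbb R$.\mendth
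\end{proposition}
\begin{proof}
See Appendix~\ref{ap:contr}.
\end{proof}

In particular, the stationary flux $u-\gamma_1x_1$ is continuous in $u$, which was an assumption in \cite{BK13}. The next result deals with difficulty a).

\begin{theorem}[Dissipation inequality]\label{th:diss}
Suppose that $X_1(0)=0$. For every continuous input $u\ge0$ and every $T\ge0$,
\begin{equation}\label{eq:diss}
\int_0^TF(t)\,\dot x_1(t)\dd t\ \ge\ \frac b3\big((x_1(T)-1)^+\big)^3 .
\end{equation}
\mendth
\end{theorem}
\begin{proof}
See Appendices~\ref{ap:kernel} and~\ref{ap:diss}.
\end{proof}

\begin{proposition}\label{prop:eq}
For each $\mu>0$ there is exactly one $u^*\ge0$ such that $X_2$ has mean $\mu$ under $\pi_{u^*}$, and $u^*>0$. Hence the closed loop has exactly one equilibrium, $(\pi^*,I^*)=(\pi_{u^*},u^*/k_c)$.\mendth
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:eq}.
\end{proof}

\subsection{Nominal stabilization result}

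Define
\begin{equation}\label{eq:kbar}
\bar k=\bar k(\gamma_1,\gamma_2)=2\gamma_2\Big(2\gamma_1+\gamma_2+2\sqrt{\gamma_1(\gamma_1+\gamma_2)}\Big),
\end{equation}
and measure the distance to equilibrium by $\mathcal E(t)=W(P_t,\pi^*)+|I(t)-I^*|$. Note that $|x_2(t)-\mu|\le\mathcal E(t)$. The following theorem solves Problem~\ref{pb}.

\begin{theorem}[Global stabilization and exact gain range]\label{th:main}
Let $\gamma_1,\gamma_2,k_c>0$.
\begin{enumerate}
\item[(a)] Suppose that $k_c\le\bar k$. Then, for all $b,\mu>0$, the equilibrium is globally asymptotically stable in $\mathcal M\times\mathbb R$. More precisely, there are $\eta,\varepsilon,C>0$, depending on the parameters, such that
\[
\mathcal E(t)\le Ce^{-\eta t}\mathcal E(0)\quad\text{whenever }\mathcal E(0)\le\varepsilon,
\]
and $\mathcal E(t)=O(e^{-\eta t})$ for every initial condition in $\mathcal M\times\mathbb R$.
\item[(b)] Suppose that $k_c>\bar k$. Then, for every sufficiently small $b>0$, there is a reference $\mu>0$ for which the equilibrium is unstable in the sense of Lyapunov.
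\item[(c)] For all $b,\mu>0$, the equilibrium mean and variance of $X_1$ satisfy $x_1^*/2\le v^*\le x_1^*$. If $2\gamma_2\mu/b\ge1/4$, then
\[
\frac12\sqrt{\frac{2\gamma_2\mu}{b}}\ \le\ v^*\ \le\ \sqrt{\frac{2\gamma_2\mu}{b}} .
\]
\end{enumerate}
\mendth
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

The constant $\bar k$ is the one found in \cite{BK13} from the Routh--Hurwitz test. Part (a) shows that no gain is lost in passing from the moment model to the master equation, or from local to global stability. The endpoint $k_c=\bar k$, at which the linearized moment model can have imaginary eigenvalues, is exponentially stable for the exact loop. Part (c) replaces the bound $v^*\le2\gamma_2\mu/b+1/4$ of \cite{BK13} by one of the correct order in $\mu$.

\subsection{Robust stabilization result}

Lower bounds on the two degradation rates are all that a designer needs.

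\begin{theorem}[Robust global stabilization]
Let $\gamma_1^-,\gamma_2^-,k_c>0$. The equilibrium is globally asymptotically stable in $\mathcal M\times\mathbb R$ for all $\gamma_1\ge\gamma_1^-$, $\gamma_2\ge\gamma_2^-$ and $b,\mu>0$ if and only if $k_c\le\bar k(\gamma_1^-,\gamma_2^-)$.\mendth
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:main}(a), because $\bar k$ increases in each argument. Necessity is Theorem~\ref{th:main}(b) at $(\gamma_1^-,\gamma_2^-)$.
\end{proof}

\subsection{Additional remarks}

\begin{remark}
The estimate $\mathcal E(t)\le Ce^{-\eta t}\mathcal E(0)$ cannot hold with the same constants for all initial conditions. Since $\dot I\le\mu$, an integrator started at $I(0)<0$ needs a time of at least $|I(0)|/\mu$ to reach zero.\mendth
\end{remark}

\begin{remark}
The bound $\bar k$ is optimal among bounds that are uniform in $b$ and $\mu$. For a fixed pair $(b,\mu)$, larger gains may also work. As in the theorems of \cite{BK13}, the controller uses the exact mean, which corresponds to an infinite population. Finite populations and sampled measurements are not treated here.\mendth
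\end{remark}

\section{Example}\label{sec:ex}

Take the values $b=3$, $\gamma_1=2$, $\gamma_2=1$ and $\mu=5$ used in \cite{BK13}. Then $\bar k=10+4\sqrt6\approx19.798$. For every gain up to this value, the mean dimer count converges exponentially to $5$ from every initial condition in $\mathcal M\times\mathbb R$. The same gains work for all other $b$ and $\mu$, whereas $k_c=20$ fails for some of them.

Here $2\gamma_2\mu/b=10/3$, so Theorem~\ref{th:main}(c) gives $0.91\le v^*\le1.83$. The upper bound of \cite{BK13} is about $3.58$, and the simulation reported there gives $v^*\approx1.5$.

\section{Conclusion}

We have determined all integral gains that globally stabilize the master equation of the dimerization network for every binding rate and reference. The infinite moment hierarchy enters the Lyapunov function only through the inequality \eqref{eq:diss}. It would be useful to know which other bimolecular networks satisfy such an inequality.

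\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:contr}}\label{ap:contr}

Couple the two chains so that each reaction fires in both at the smaller of its two propensities, and in one chain alone at the remaining rate. Put $D_i=X_i-X_i'$ and $Z=D_1+2D_2$. An unmatched dimerization occurs only in the chain with more monomers. It leaves $Z$ unchanged and does not increase $|D_1|$. The generator $\mathcal L$ of the coupling therefore satisfies
\begin{equation}\label{eq:D1}
\mathcal L|D_1|\le|u-u'|-\gamma_1|D_1| .
\end{equation}
An unmatched dimer degradation has rate $\gamma_2|D_2|$. It changes $|Z|$ by at most $2$, and by exactly $-2$ when $|D_2|>|D_1|$. Its contribution to $\mathcal L|Z|$ is thus at most $-2\gamma_2|D_2|+4\gamma_2|D_1|$, and
\[
\mathcal L|Z|\le|u-u'|-\gamma_2|Z|+(\gamma_1+5\gamma_2)|D_1| .
\]
Hence the norm $\mathcal N=|Z|+2(1+5\gamma_2/\gamma_1)|D_1|$ satisfies $\mathcal L\mathcal N\le C|u-u'|-\eta_0\mathcal N$. Dynkin's formula, with localization and Fatou's lemma, gives \eqref{eq:contr}.

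Banach's fixed point theorem now gives $\pi_u$, and \eqref{eq:contr} shows that it is Lipschitz in $u$. The map $u\mapsto x_2$ is causal and Lipschitz in the supremum norm, so Picard iteration for $I$ gives a unique global solution of the closed loop.

Finally, suppose that $X_1(0)=0$ and $u\le U$. Then $X_1(t)$ is bounded by a Poisson variable, so \eqref{eq:hier} holds. Dropping its last term and using induction, we get
\begin{equation}\label{eq:fbound}
\sup_{t\ge0}f_j(t)\le\prod_{l=0}^{j-1}\frac{U}{\gamma_1+bl/2}.
\end{equation}
For a constant input, it follows that all moments of $X_1(t)$ converge to those of $\pi_u$. For the moments of $X_2$, note that each monomer unit, free or bound, is removed at rate at least $\min\{\gamma_1,\gamma_2\}$. Thus the drift of $(X_1+2X_2)^j$ is at most $C-(X_1+2X_2)^j/C$, with $C$ depending on $j$ and $u$, and these moments are finite too.\qed

\subsection{The response to one extra monomer}\label{ap:kernel}

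The monomer count is a Markov chain on its own. Between production events, its generating function $G(y)=\E[(1-2y)^{X_1}]$ solves $\partial_tG=\mathcal A_0G$, where
\[
\mathcal A_\nu=\tfrac b2y(1-y)\partial_y^2-\gamma_1y\,\partial_y+\nu b(1-y)\partial_y,\qquad\nu\in\{0,1\}.
\]
Neither operator raises the degree of a polynomial, and direct differentiation gives
\begin{equation}\label{eq:inter}
\mathcal A_0(yg)=y(\mathcal A_1-\gamma_1)g .
\end{equation}

Let $\mathcal R$ be the set of polynomials $g(y)=c\prod_j(1-\xi_jy)$ with $c>0$ and $1\ge\xi_1\ge\xi_2\ge\dots\ge0$, where finitely many $\xi_j$ are nonzero. Write $g\preceq h$ if $\xi_j(g)\le\xi_j(h)$ for all $j$. Multiplication by a common element of $\mathcal R$ preserves this relation.

\begin{lemma}\label{lem:roots}
For $t\ge0$, the operators $e^{t\mathcal A_\nu}$ map $\mathcal R$ into itself and preserve degrees. If $g\preceq h$ and $\nu\ge\nu'$, then $e^{t\mathcal A_\nu}g\preceq e^{t\mathcal A_{\nu'}}h$.\mendth
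\end{lemma}
\begin{proof}
The leading coefficient of $g_t=e^{t\mathcal A_\nu}g$ is that of $g$ times an exponential. So the degree is constant, and the zeros are bounded on bounded time intervals.

Suppose first that $g$ has simple zeros $1<y_1<\dots<y_n$. As long as this remains true, differentiating $g_t(y_k(t))=0$ gives
\begin{equation}\label{eq:roots}
\dot y_k=\gamma_1y_k+\nu b(y_k-1)+by_k(y_k-1)\Sigma_k,\qquad \Sigma_k=\sum_{l\ne k}\frac1{y_k-y_l}.
\end{equation}
Since $\sum_k\Sigma_k=0$ and $\sum_ky_k\Sigma_k=\binom n2$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_{k<l}\log(y_l-y_k)=\sum_k\dot y_k\Sigma_k=(\gamma_1+\nu b)\binom n2+b\sum_ky_k(y_k-1)\Sigma_k^2\ge0 .
\]
Also $\partial_tg_t(1)=-\gamma_1g_t'(1)\ge0$. The zeros therefore neither collide nor reach $1$, and $g_t\in\mathcal R$ for all $t$.

On the convex open set $\{1<y_1<\dots<y_n\}$, the right side of \eqref{eq:roots} is nondecreasing in $\nu$ and in each $y_l$ with $l\ne k$. By Kamke's comparison theorem for cooperative systems \cite[Ch.~3]{Smith}, componentwise ordered solutions stay ordered. Since $\xi_k=1/y_k$, this proves the comparison when $g$ and $h$ both have $n$ simple zeros in $(1,\infty)$.

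In general, take $n$ at least as large as both degrees, replace $\xi_j$ by $(1-\epsilon)\xi_j+\epsilon/(j+1)$ for $j\le n$ in both polynomials, and let $\epsilon\to0$. The conclusions pass to the limit, because $[0,1]^n$ is compact and the limiting polynomials are nonzero.
\end{proof}

Now start with no monomers, and let monomers arrive according to a Poisson process. Its intensity is either a continuous function $u$ or a finite sum of point masses. Paths are right-continuous. For $s\le t$, let $S(t,s)$ and $K(t,s)$ be the changes in $x_1(t)$ and $F(t)$ caused by inserting one extra monomer at time $s$.

We use the following \emph{continuity property}. Given $n$ arrivals at fixed times in $[0,t]$, the distribution of $X_1(t)$ is supported in $\{0,\dots,n\}$. It is obtained from a finite product of matrix exponentials and shifts, so it is jointly continuous in $t$ and the arrival times. Consequently $x_1,F,S,K$ converge whenever the arrivals in $[0,t]$ converge in distribution and their number has a bounded third moment.

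\begin{lemma}\label{lem:kernel}
We have $x_1(t)/2\le v(t)\le x_1(t)$ for all $t$. If $s\le s'\le t\le t'$ and $x_1(s)>0$, then $S(t,s)$ and $K(t,s)$ are positive, and
\begin{equation}\label{eq:ratio}
\frac{K(t',s)}{K(t,s)}\ge\frac{K(t',s')}{K(t,s')},\qquad
\frac{S(t,s)}{K(t,s)}\ge\frac{S(t,s')}{K(t,s')} .
\end{equation}
\mendth
\end{lemma}
\begin{proof}
First replace the Poisson arrivals by finitely many independent Bernoulli arrivals at fixed times, each of probability at most $1/2$. An arrival of probability $q$ multiplies $G$ by $1-2qy$. By Lemma~\ref{lem:roots}, $G(t)\in\mathcal R$. Thus $X_1(t)$ is distributed as a sum of independent Bernoulli variables with parameters $\xi_j/2\le1/2$, which gives the bounds on $v$.

Insertion at time $s$ changes $G(s)$ by $-2yG(s)$. By \eqref{eq:inter}, the change at time $t$ is $-2y\,g_s(t)$, where $g_s(s)=G(s)$. The polynomial $g_s$ evolves by $\mathcal A_1-\gamma_1$ between arrivals and receives the same factors as $G$ at arrivals. Lemma~\ref{lem:roots} gives first $g_s(s')\preceq G(s')=g_{s'}(s')$, and then
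\begin{equation}\label{eq:order}
g_s(t)\preceq g_{s'}(t)\preceq G(t).
\end{equation}

Let $e_1=\sum_j\xi_j>0$ and $e_2=\sum_{j<l}\xi_j\xi_l$ be computed for $g=g_s(t)$. Then $S(t,s)=g(0)$ and $K(t,s)=-bg'(0)$, so $S/K=1/(be_1)$. Between arrivals,
\[
\partial_tg'(0)=-(2\gamma_1+b)g'(0)+\tfrac{3b}2g''(0),\qquad\text{so}\qquad\partial_t\log K=-(2\gamma_1+b)-3b\,\frac{e_2}{e_1}.
\]
At an arrival, $K$ is multiplied by $1+2q/e_1$. Both $e_1$ and $e_2/e_1$ are nondecreasing in each $\xi_j$. Indeed, $\partial(e_2/e_1)/\partial\xi_j=(\bar e_1^{\,2}-\bar e_2)/e_1^2\ge0$, where the bars indicate that $\xi_j$ is omitted. Hence \eqref{eq:order} implies \eqref{eq:ratio}.

Let $\Lambda$ be the expected number of arrivals in $[0,t]$. Since $e_2/e_1\le e_1/2\le x_1\le\Lambda$, we also have
\[
2b\Lambda\,S(t,s)\ge K(t,s)\ge2bx_1(s)\,e^{-(2\gamma_1+b+3b\Lambda)(t-s)} .
\]
Finally, approximate the Poisson process by Bernoulli arrivals. All these inequalities pass to the limit by the continuity property, and the last one keeps $S$ and $K$ positive.
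\end{proof}

\subsection{Proof of Theorem~\ref{th:diss}}\label{ap:diss}

We prove a discrete version for pulsed inputs and then pass to the limit. Let $\tau=T/N$ and $t_k=k\tau$. At time $t_k$, $1\le k\le N$, inject a Poisson number of monomers with mean $q_k\ge0$, where $q_1>0$. There is no other production. Put $\Phi_k=F(t_k)$.

\medskip\noindent\textbf{Step 1. The fluxes as coordinates.} We have
\begin{equation}\label{eq:pulse}
\Phi_k=F(t_k^-)+2bx_1(t_k^-)q_k+bq_k^2 .
\end{equation}
So $(\Phi_1,\dots,\Phi_k)$ determines $(q_1,\dots,q_k)$, recursively and smoothly. Call a vector $\Phi$ \emph{admissible} if it arises in this way. This means that $\Phi_1>0$ and $\Phi_j\ge F(t_j^-)$ for each $j$, where $F(t_j^-)$ is computed from the earlier entries. Between pulses $X_1$ can only decrease, so $F(t_j^-)\le\Phi_{j-1}$. In particular, positive nondecreasing vectors are admissible.

\medskip\noindent\textbf{Step 2. Signs of the partial derivatives.} Keep only the first $k$ pulses and fix $t\ge t_k$. Differentiating an expectation with respect to a Poisson mean gives the effect of one extra arrival. Hence
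\[
\frac{\partial x_1(t)}{\partial q_j}=S(t,t_j),\qquad\frac{\partial F(t)}{\partial q_j}=K(t,t_j),\qquad\frac{\partial\Phi_l}{\partial q_j}=K_{lj},
\]
where $K_{lj}=K(t_l,t_j)$ for $j\le l$ and $K_{lj}=0$ otherwise.

We claim that a row vector $\rho\in\mathbb R_{\ge0}^k$ is a nonnegative combination of the rows of $(K_{lj})_{l,j\le k}$ whenever $\rho_j/K_{kj}$ is nonincreasing in $j$. This is clear for $k=1$. For $k>1$, subtract $\rho_k/K_{kk}$ times row $k$. The remainder $\rho'$ has $\rho_k'=0$, and for $j<k$,
\[
\frac{\rho_j'}{K_{k-1,j}}=\Big(\frac{\rho_j}{K_{kj}}-\frac{\rho_k}{K_{kk}}\Big)\frac{K_{kj}}{K_{k-1,j}} .
\]
Both factors are nonnegative and nonincreasing in $j$, the second by \eqref{eq:ratio}. The claim follows by induction.

By \eqref{eq:ratio}, the claim applies to $\rho_j=K(t,t_j)$ and to $\rho_j=S(t,t_j)$. Therefore $F(t)$ and $x_1(t)$ have nonnegative partial derivatives with respect to $\Phi_1,\dots,\Phi_k$.

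\medskip\noindent\textbf{Step 3. Comparison.} We prove the following by induction on $k$.
\begin{itemize}
\item[(M)] If $\Phi\le\Phi'$ are admissible vectors of length $k$ and no later pulses occur, then for $t\ge t_k$ the values of $x_1(t)$ and $F(t)$ for $\Phi$ are at most those for $\Phi'$.
\end{itemize}
Move from $\Phi$ to $\Phi'$ by raising one coordinate at a time, starting with the last. The intermediate vectors are
\[
(\Phi_1,\dots,\Phi_{j-1},\rho,\Phi_{j+1}',\dots,\Phi_k'),\qquad\Phi_j\le\rho\le\Phi_j' .
\]
Their first $j$ entries are admissible. If the first $l-1\ge j$ entries are admissible, then (M) for length $l-1$ gives $F(t_l^-)\le\Phi_l'$, so the first $l$ entries are admissible as well. The whole path is thus admissible, and Step 2 proves (M).

Now consider the increments
\[
\Delta_k(\Phi)=x_1(t_k)-x_1(t_{k-1})=q_k-\int_{t_{k-1}}^{t_k}(\gamma_1x_1+F)\dd t .
\]
Suppose that the earlier entries are raised while $\Phi_k$ is kept fixed. By (M) the integral does not decrease, and by (M) and \eqref{eq:pulse} the pulse $q_k$ does not increase. So, for admissible vectors,
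\begin{equation}\label{eq:incr}
\Phi\le\Phi'\ \text{ and }\ \Phi_k=\Phi_k'\quad\Longrightarrow\quad\Delta_k(\Phi)\ge\Delta_k(\Phi').
\end{equation}

\medskip\noindent\textbf{Step 4. Truncation.} Write $m_k(\Phi)=x_1(t_k)$. For $\lambda>0$, let $\Phi_k^\lambda=\min\{\Phi_k,\lambda\}$. This vector is admissible, by induction on $k$: its value of $F(t_k^-)$ is at most $\Phi_k$ by (M), and at most $\Phi_{k-1}^\lambda\le\lambda$ by Step 1.

The constant vector $\boldsymbol\lambda=(\lambda,\dots,\lambda)$ has $\Delta_k(\boldsymbol\lambda)\ge0$. This is clear for $k=1$. For $k\ge2$, (M) gives $m_k(\boldsymbol\lambda)\ge m_k(\epsilon,\lambda,\dots,\lambda)$, and the right side tends to $m_{k-1}(\boldsymbol\lambda)$ as $\epsilon\downarrow0$. Two applications of \eqref{eq:incr} now give
\[
\Delta_k(\Phi^\lambda)\ge\Delta_k(\Phi)\quad\text{if }\Phi_k\le\lambda,\qquad\quad
\Delta_k(\Phi^\lambda)\ge\Delta_k(\boldsymbol\lambda)\ge0\quad\text{if }\Phi_k>\lambda .
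\]
Summing over $k$ yields $\sum_{\Phi_k\le\lambda}\Delta_k(\Phi)\le m_N(\Phi^\lambda)$, that is,
\[
\sum_{k:\ \Phi_k>\lambda}\Delta_k(\Phi)\ge m_N(\Phi)-m_N(\Phi^\lambda).
\]
By (M), $m_N(\Phi^\lambda)\le m_N(\Phi)$. Since $F\ge bx_1(x_1-1)$, also $m_N(\Phi^\lambda)\le1+\sqrt{\lambda/b}$. Integrating over $\lambda$, we obtain
\begin{equation}\label{eq:discrete}
\sum_{k=1}^N\Phi_k\Delta_k\ge\int_0^\infty\big(m_N-1-\sqrt{\lambda/b}\big)^+\dd\lambda=\frac b3\big((m_N-1)^+\big)^3 .
\end{equation}

\medskip\noindent\textbf{Step 5. The limit.} Given $u$, take $q_k=\int_{t_{k-1}}^{t_k}u\dd t$ and add $\tau$ to $q_1$. Except on an event of probability at most $\tau$, this amounts to delaying each original arrival to the next grid point. Mark the pulsed quantities by a superscript $\tau$. The left side of \eqref{eq:discrete} is
\[
\tau\Phi_1+\int_0^TF^\tau\big(\tau\lceil t/\tau\rceil\big)\,\big(u(t)-\gamma_1x_1^\tau(t)-F^\tau(t)\big)\dd t .
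\]
The integrand is uniformly bounded, and it converges pointwise to $F\dot x_1$ by the continuity property. Likewise $m_N\to x_1(T)$. This proves \eqref{eq:diss}.\qed

\subsection{The stationary response and proof of Proposition~\ref{prop:eq}}\label{ap:eq}

Fix a constant input $\bar u>0$, and let $\bar x_1$ and $\bar f_j$ be the moments under $\pi_{\bar u}$. All $\bar f_j$ are positive, since the monomer chain is irreducible. Let $S(t)$ and $K(t)$ be the changes in $x_1(t)$ and $F(t)$ when a monomer is added to the stationary process at time $0$. Put $H=\hat K$.

\begin{lemma}\label{lem:H}
For $\re z>-\gamma_1$, the function $H$ is analytic, $|H(z)|\le1$ and $H(z)=1-(z+\gamma_1)\hat S(z)$. Moreover $H(0)>0$, and:
\begin{enumerate}
\item[(i)] for $\omega>0$, we have $H(\ii\omega)\ne0$ and $\im\big(\hat S(\ii\omega)/H(\ii\omega)\big)<0$;
\item[(ii)] with $c=2b\bar x_1$, we have $\big|H(z)-\frac{c}{z+\gamma_1+c+b}\big|\le\frac b{c+b}$ for $\re z\ge0$.\mendth
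\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:contr} and \eqref{eq:fbound}, $S(t)$ and $K(t)$ are the limits of $S(s+t,s)$ and $K(s+t,s)$ as $s\to\infty$. For positivity, note that the lower bound at the end of the proof of Lemma~\ref{lem:kernel} holds with $\int_s^tx_1$ in place of $\Lambda(t-s)$, and that $x_1\le\bar u/\gamma_1$. Hence $K>0$ and $S\ge0$. The first inequality in \eqref{eq:ratio} shows that the continuous function $K$ is log-convex.

By \eqref{eq:means}, $\dot S=-\gamma_1S-K$ with $S(0)=1$. Thus $k(t)=e^{\gamma_1t}K(t)=-\frac{\mathrm d}{\mathrm dt}(e^{\gamma_1t}S)$ is positive and log-convex, with $\int_0^\infty k\le1$. In particular it is nonincreasing. Since $H(z)=\hat k(z+\gamma_1)$, the first assertions follow.

Let $\delta_j(t)$ be the change in $f_j(t)$, so that $\delta_0=0$, $\delta_1=S$ and $\delta_2=K/b$. These functions solve \eqref{eq:hier} with $\delta_j(0)=j\bar f_{j-1}$. Using the stationary form of \eqref{eq:hier} at order $j-1$, we find
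\begin{equation}\label{eq:delta}
\frac{\dot\delta_j(0)}{\delta_j(0)}=-\gamma_1-b(j-1)-2b\frac{\bar f_j}{\bar f_{j-1}} .
\end{equation}
Lemma~\ref{lem:kernel} gives $\bar f_2\le\bar x_1^2$. So $k(0)=c$ and $\dot k(0)/k(0)\ge-(c+b)$. By log-convexity, $k(t)\ge ce^{-(c+b)t}$. The difference has integral at most $b/(c+b)$, which proves (ii).

For (i) we follow a classical argument on log-convex kernels; see \cite{Hawkes} and \cite[Ch.~11]{SSV}. Kaluza's theorem \cite{Kaluza} states that, for a positive log-convex sequence $(k_n)$, the formal series $1/\sum k_ny^n$ equals $d_0-\sum_{n\ge1}d_ny^n$ with all $d_n\ge0$. Apply it to $k_n=\tau k(n\tau)$. Comparing coefficients gives $d_nk_0\le d_0k_n$, so the series converges for $|y|<1$. With $y=e^{-\tau z}$, it follows that $1/\sum k_ne^{-n\tau z}$ is a Bernstein function of $z>0$. This means that it has the form
\[
c_0+c_1z+\int_{(0,\infty)}(1-e^{-zt})\,\Pi(\mathrm dt),\qquad c_0,c_1\ge0,\quad\Pi\ge0,\quad\int\min\{1,t\}\,\Pi(\mathrm dt)<\infty .
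\]
Finite pointwise limits of Bernstein functions are Bernstein functions \cite[Ch.~3]{SSV}. Letting $\tau\to0$, we see that $1/\hat k$ has this form, with $c_0=1/\hat k(0)\ge1$. By analytic continuation, $\hat k$ has no zero with positive real part, and the representation holds in that half-plane. Put $\psi(t)=c_0-1+\Pi((t,\infty))$, which is nonnegative and nonincreasing. Then
\[
\frac{\hat S(\ii\omega)}{H(\ii\omega)}=\frac{1/\hat k(\gamma_1+\ii\omega)-1}{\gamma_1+\ii\omega}=c_1+\int_0^\infty e^{-\ii\omega t}e^{-\gamma_1t}\psi(t)\dd t .
\]
Pair consecutive half-periods of $\sin\omega t$. Since $\gamma_1>0$, the imaginary part is strictly negative unless $\psi\equiv0$.

If $\psi\equiv0$, then $1/\hat k=1+c_1z$, so $k(t)=ce^{-ct}$. Both $\delta_1$ and $\delta_2$ are then multiples of $e^{-(\gamma_1+c)t}$. By \eqref{eq:hier}, so is every $\delta_j$. This contradicts \eqref{eq:delta} for large $j$.
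\end{proof}

We next bound the error of the linear response. Let $Q_t(n)$ be the mean of $X_1(t)$ under the input $\bar u$ when $X_1(0)=n$, and let $\phi_t(n)=Q_t(n+1)-Q_t(n)$. By \eqref{eq:D1}, $|\phi_t|\le e^{-\gamma_1t}$. So $Q_t$ and $\phi_t$ have Lipschitz constants at most $e^{-\gamma_1t}$ and $2e^{-\gamma_1t}$. For a continuous input $u=\bar u+\tilde u\ge0$, Duhamel's formula gives
\[
x_1(t)=\E[Q_t(X_1(0))]+\int_0^t\tilde u(s)\,\E[\phi_{t-s}(X_1(s))]\dd s .
\]
This holds for deterministic initial states, and by integration for every $P_0\in\mathcal M$. Since $S(t)$ is the mean of $\phi_t$ under $\pi_{\bar u}$, we obtain
\begin{align}
x_1(t)-\bar x_1&=\int_0^tS(t-s)\tilde u(s)\dd s+R(t),\label{eq:volterra}\\
|R(t)|&\le e^{-\gamma_1t}W(P_0,\pi_{\bar u})+2\int_0^te^{-\gamma_1(t-s)}|\tilde u(s)|\,W(P_s,\pi_{\bar u})\dd s .\label{eq:R}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
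Take $u$ constant and $P_0=\pi_u$ in \eqref{eq:volterra}, and let $t\to\infty$. Since $\pi_u$ is Lipschitz in $u$, the remainder is $O(\tilde u^2)$. So the stationary monomer mean has derivative $\hat S(0)$ at $\bar u$, and the stationary flux $F=u-\gamma_1x_1$ has derivative $H(0)>0$. The flux is continuous and vanishes at $u=0$. It is unbounded, because $u\le\gamma_1(1+\sqrt{F/b})+F$. It therefore takes the value $2\gamma_2\mu$ exactly once, and \eqref{eq:means} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

Put $\kappa=k_c/2$ and $a=\sqrt{\gamma_1(\gamma_1+\gamma_2)}$. We use Appendix~\ref{ap:eq} with $\bar u=u^*$, which does not depend on $\kappa$. Tildes denote deviations from equilibrium.

\paragraph{a) The characteristic function.}
Let $\tilde m=\tilde x_1+2\tilde x_2$. While $I\ge0$,
\begin{equation}\label{eq:lin}
\dot{\tilde m}=\tilde u+(\gamma_2-\gamma_1)\tilde x_1-\gamma_2\tilde m,\qquad\dot{\tilde u}=-\kappa(\tilde m-\tilde x_1).
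\end{equation}
Together with \eqref{eq:volterra}, this is a linear Volterra system forced by $R$. The transform $\hat u$ of its solution $\tilde u$ satisfies
\begin{equation}\label{eq:laplace}
\chi(z)\hat u(z)=(z+\gamma_2)\tilde u(0)-\kappa\tilde m(0)+\kappa(z+\gamma_1)\hat R(z),\qquad\chi(z)=z(z+\gamma_2)+\kappa H(z).
\end{equation}

We show that $\chi$ has no zero with $\re z\ge0$ when $0<\kappa\le\bar k/2$. First, $\chi(0)=\kappa H(0)>0$. Suppose that $\chi(z)=0$ at $z=\ii\omega$ with $\omega>0$. Then
\[
\frac{\hat S(z)}{H(z)}=-\frac{z^2+\gamma_2z+\kappa}{z(z+\gamma_1)(z+\gamma_2)},
\]
whose imaginary part is
\[
\frac{\big(\omega^2-\sqrt{\kappa\gamma_1\gamma_2}\big)^2+\big(\gamma_2^2-\kappa+2\sqrt{\kappa\gamma_1\gamma_2}\big)\omega^2}{\omega(\omega^2+\gamma_1^2)(\omega^2+\gamma_2^2)} .
\]
The condition $\kappa\le\bar k/2$ is equivalent to $\gamma_2^2-\kappa+2\sqrt{\kappa\gamma_1\gamma_2}\ge0$. The imaginary part is thus nonnegative, contrary to Lemma~\ref{lem:H}(i). By conjugation, there is no zero on the imaginary axis.

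Since $|H|\le1$, the zeros in the closed right half-plane stay in a bounded set as $\kappa$ ranges over $[0,\bar k/2]$. For $\kappa=0$ the only one is a simple zero at the origin, and it moves to $-\kappa H(0)/\gamma_2+o(\kappa)$. By the argument principle there are none for $0<\kappa\le\bar k/2$.

\paragraph{b) Local exponential stability.}
Let $k_c\le\bar k$. Choose $\eta\in(0,\eta_0/2)$ such that $\chi$ has no zero with $\re z\ge-2\eta$. In that half-plane, $1/\chi$ and $z/\chi-1/(z+\gamma_2)$ are analytic and $O(|z|^{-2})$. Hence $1/\chi$ and $z/\chi$ are transforms of functions that are $O(e^{-2\eta t})$.

Suppose that $I\ge0$ on $[0,T]$, and put $M(T)=\sup_{t\le T}e^{\eta t}\mathcal E(t)$. By \eqref{eq:R},
\[
|R(t)|\le C\big(\mathcal E(0)+M(T)^2\big)e^{-2\eta t},\qquad t\le T .
\]
Extend $R$ by zero after $T$, which does not change the solution of the Volterra system on $[0,T]$. Inverting \eqref{eq:laplace} and then using \eqref{eq:contr}, we get
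\[
M(T)\le C\mathcal E(0)+CM(T)^2,
\]
with $C\ge1$ independent of $T$. The function $M$ is continuous. If $\mathcal E(0)$ is small enough, continuation in $T$ therefore gives $M(T)\le2C\mathcal E(0)<I^*$ for all $T$. In particular $I$ stays positive, and the local estimate in (a) holds.

\paragraph{c) A Lyapunov functional.}
Let $k_c\le\bar k$, and take any solution of the closed loop. Apply its input $u$ to a second copy of the network, started at $X=(0,0)$. \emph{In paragraphs c) and d), the symbols $x_1,x_2,F,f_j$ refer to this copy.} The true dimer mean is $x_2+d$, where $|d(t)|\le Ce^{-\eta_0t}$ by \eqref{eq:contr}. Put $F^*=2\gamma_2\mu$ and
\[
e=F-F^*,\qquad p=2(\mu-x_2),\qquad w=u-\gamma_1x_1-F^*,\qquad n=k_c(-I)^+ .
\]
Since $u-n=k_cI$, we have almost everywhere
\begin{equation}\label{eq:wp}
\dot x_1=w-e,\qquad\dot p=-\gamma_2p-e,\qquad\dot w=\kappa p-\gamma_1(w-e)+\dot n-k_cd .
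\end{equation}

For $\theta\in[0,1]$, let $\alpha=\theta\gamma_2/a$ and $\beta=\theta\gamma_2(1+\gamma_1/a)$. The right side of
\[
\kappa=2\gamma_1(1+\alpha)\beta+\gamma_1(\gamma_2-\gamma_1)\alpha^2
\]
equals $0$ at $\theta=0$ and $\bar k/2$ at $\theta=1$. Choose $\theta\in(0,1]$ for which this equation holds, and set
\[
L=(1+\alpha)\beta-\gamma_1\alpha^2,\qquad D=\gamma_1\alpha^2+2(1+\alpha)L,\qquad r=2\gamma_2\beta-\beta^2-\gamma_1\gamma_2\alpha^2 .
\]
Substitution gives $r=2\gamma_2\beta(1-\theta)\ge0$ and
\begin{equation}\label{eq:rel}
\begin{gathered}
\kappa=2\gamma_1L+\gamma_1(\gamma_1+\gamma_2)\alpha^2,\\
\gamma_2D=\kappa\alpha^2+L^2+(1+\alpha)^2r=\gamma_1\gamma_2\alpha^4+(1+\alpha)^2(\beta^2+r).
\end{gathered}
\end{equation}
With $\zeta=(1+\alpha)e-w+Lp$, comparison of coefficients then yields the identity
\begin{equation}\label{eq:square}
(1+\alpha)^2e(w-e)+\Big(\frac w{\gamma_1}+\alpha^2p\Big)\big(\kappa p-\gamma_1(w-e)\big)-(\alpha^2w+Dp)(\gamma_2p+e)=-\zeta^2-(1+\alpha)^2rp^2 .
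\end{equation}
Define the locally absolutely continuous function
\[
V(t)=(1+\alpha)^2\int_0^te\,\dot x_1\dd s+\frac12\Big(\frac{w^2}{\gamma_1}+2\alpha^2wp+Dp^2\Big)-\frac{wn}{\gamma_1}.
\]
Its three terms are bounded below as follows. By Theorem~\ref{th:diss}, the integral is at least $\frac b3((x_1-1)^+)^3-F^*x_1$. The quadratic form is positive definite, because \eqref{eq:rel} gives $D>\gamma_1\alpha^4$. When $n>0$ we have $u=0$ and $w\le-F^*$, so $-wn\ge F^*n$. Thus
\begin{equation}\label{eq:coercive}
V\ge C^{-1}(x_1+w^2+p^2+n)-C .
\end{equation}

By \eqref{eq:wp} and \eqref{eq:square},
\[
\dot V=-\zeta^2-(1+\alpha)^2rp^2+\alpha^2p\,\dot n-\frac{n\dot w}{\gamma_1}-k_cd\Big(\frac w{\gamma_1}+\alpha^2p\Big).
\]
On $\{I\ge0\}$ we have $n=0$, and $\dot n=0$ almost everywhere. On $\{I<0\}$ we have $\dot n=-\kappa p+k_cd$ and $\dot w=\gamma_1(\gamma_1x_1+F)\ge0$. Hence
\begin{equation}\label{eq:Vdot}
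\dot V\le-\zeta^2-(1+\alpha)^2rp^2-\kappa\alpha^2p^2\mathbf 1_{\{I<0\}}+C|d|\,(|w|+|p|).
\end{equation}
Since $d$ is integrable, \eqref{eq:coercive} and Gronwall's lemma show that $V$ is bounded. So $x_1,w,p,n$ are bounded, and therefore so are $u$ and $I$. Integrating \eqref{eq:Vdot} gives
\begin{equation}\label{eq:L2}
\int_0^\infty\big(\zeta^2+rp^2+p^2\mathbf 1_{\{I<0\}}\big)\dd t<\infty .
\end{equation}

\paragraph{d) Global convergence.}
Let $T_l\to\infty$. By \eqref{eq:fbound}, \eqref{eq:hier} and \eqref{eq:wp}, each of the functions $I,p,f_1,f_2,\dots$ is bounded and has a bounded derivative. Along a subsequence, their shifts by $T_l$ converge locally uniformly on $\mathbb R$. Denote the limits by the same letters. They satisfy \eqref{eq:hier}, the bounds \eqref{eq:fbound}, $\dot I=p/2$, and \eqref{eq:wp} with $d=0$. By \eqref{eq:L2}, we have $\zeta\equiv0$ and $rp\equiv0$, and $p=0$ on $\{I<0\}$.

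Thus $I$ is constant on each component of the open set $\{I<0\}$. By continuity, this set is empty or equal to $\mathbb R$. In the second case $p\equiv0$, so $e\equiv0$, and $\zeta\equiv0$ gives $w\equiv0$. This contradicts $w\le-F^*$. Hence $I\ge0$, $n\equiv0$ and $\dot u=\kappa p$.

We claim that $p\equiv0$. This is clear if $r>0$, so suppose that $r=0$, that is, $\theta=1$. Substituting $e=(w-Lp)/(1+\alpha)$ in \eqref{eq:wp} gives a planar linear system for $(w,p)$. Its trace is $\beta-\gamma_2-\gamma_1\alpha=0$, and its determinant is $\omega^2:=\gamma_1(\beta+\gamma_2\alpha)>0$. So $w,p,e$ are sinusoids of frequency $\omega$ with mean zero, and $u,f_1,f_2$ are trigonometric polynomials in $\omega t$ of degree at most one.

Let $c_u$ and $c_f$ be the coefficients of $\exp(\ii\omega t)$ in $u$ and $f_1$. Solve \eqref{eq:hier} for $f_{j+1}$. By induction, $f_{2j-1}$ and $f_{2j}$ have degree at most $j$, and the coefficient of $\exp(\ii(j+1)\omega t)$ in $f_{2j+1}$ is $(c_u/b)^jc_f$. But by \eqref{eq:fbound}, $\sup f_{2j+1}$ decays faster than any geometric sequence. Hence $c_uc_f=0$. If $c_u=0$, then $p=\dot u/\kappa\equiv0$. If $c_f=0$, then $w=e$, and \eqref{eq:wp} gives $\ddot p+\gamma_2\dot p+\kappa p=0$, whose only periodic solution is zero. The claim is proved.

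The limiting input is therefore a constant $u_\infty$. By \eqref{eq:contr} and boundedness of the original input, the distribution of the copy at time $T_l$ tends to $\pi_{u_\infty}$. Its dimer mean is $\mu$, because $p\equiv0$. Proposition~\ref{prop:eq} gives $u_\infty=u^*$. Since the sequence $(T_l)$ was arbitrary, the original solution satisfies $I(t)\to I^*$. By \eqref{eq:contr}, $\mathcal E(t)\to0$. The solution thus enters the neighborhood found in paragraph b), which proves (a).

\paragraph{e) Instability above $\bar k$.}
Let $k_c>\bar k$. The stationary monomer mean is continuous in $u$ and vanishes at $u=0$. It is unbounded, because $u=\gamma_1x_1+bf_2\le\gamma_1x_1+bx_1^2$ by Lemma~\ref{lem:kernel}. For each $b$ we can therefore choose $\mu>0$ such that $2bx_1^*=a$. By Lemma~\ref{lem:H}(ii), as $b\to0$,
\[
\chi(z)\longrightarrow\frac{z^3+(\gamma_1+\gamma_2+a)z^2+\gamma_2(\gamma_1+a)z+\kappa a}{z+\gamma_1+a}
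\]
uniformly on $\re z\ge0$. We have $(\gamma_1+\gamma_2+a)\gamma_2(\gamma_1+a)=a\bar k/2<\kappa a$. By the Routh--Hurwitz criterion, the cubic has a zero with positive real part. By Rouch\'e's theorem, for all small $b$ the function $\chi$ also has a zero $z_0$ with $\re z_0>0$.

Fix such a $b$, and suppose that the equilibrium is stable. Start from $P_0=\pi^*$ and $\tilde u(0)=\epsilon>0$. Then $\sup_t\mathcal E(t)\to0$ as $\epsilon\to0$. For small $\epsilon$, the integrator stays positive and \eqref{eq:laplace} holds for $\re z>0$, with $\tilde m(0)=0$.

Choose $\sigma\in(0,\frac12\re z_0)$ such that $\chi$ has no zero on the line $\re z=\sigma$. Write $\|f\|^2=\int_0^\infty\exp(-2\sigma t)|f(t)|^2\dd t$. Plancherel's theorem and \eqref{eq:R} give
\[
\|\tilde u\|\le C\epsilon+C\|R\|\le C\epsilon+C\|\tilde u\|\sup_t\mathcal E(t).
\]
So $\|\tilde u\|=O(\epsilon)$, and \eqref{eq:contr} gives $\|W(P_\cdot,\pi^*)\|=O(\epsilon)$. By \eqref{eq:R} and the Cauchy--Schwarz inequality, $\hat R(z_0)=O(\epsilon^2)$. Evaluating \eqref{eq:laplace} at $z_0$ now gives $0=(z_0+\gamma_2)\epsilon+O(\epsilon^2)$. This contradiction proves (b).

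\paragraph{f) Bounds on the variance.}
Let $t\to\infty$ in Lemma~\ref{lem:kernel} with the input $u^*$. This gives $x_1^*/2\le v^*\le x_1^*$. At equilibrium $f_2^*=2\gamma_2\mu/b$ and
\[
v^*=f_2^*+x_1^*-(x_1^*)^2 .
\]
From $v^*\le x_1^*$ we get $x_1^*\ge\sqrt{f_2^*}$, and hence $v^*\ge\frac12\sqrt{f_2^*}$. The function $x-x^2$ decreases on $[1/2,\infty)$. If $f_2^*\ge1/4$, it follows that $v^*\le\sqrt{f_2^*}$. This proves (c).\qed

\end{document}
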